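# Meshcasting: Order-Optimal Nonadaptive Sampling of Piecewise Smooth Fields in Grid Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor network that maps a field must balance accuracy against energy. For $n$ noisy sensors on a square grid, and a field with $C^2$ pieces and $C^2$ boundaries, the backcasting method of Willett, Martin and Nowak attains mean squared error (MSE) $O(\log n/\sqrt n)$ with energy $O(n^{3/4})$. It does so by letting the fusion center wake extra sensors near the boundaries. This paper shows that a set of sensors drawn before any measurement does better. We assume Gaussian noise, free local computation, and known bounds on the smoothness and on the number of boundary curves, which may cross or touch. For every $D\in[n^{-1/2},1]$ we obtain MSE $O(D)$ with expected energy $O(\sqrt{n/D})$, counting every bit, while the fusion center never transmits. In particular, the minimax MSE $O(n^{-1/2})$ costs energy $O(n^{3/4})$. For $D\ge \log n/\sqrt n$, every bit travels toward the fusion center, so the accuracy of backcasting is available with no feedback and energy $O(n^{3/4}/\sqrt{\log n})$. A matching lower bound holds for all protocols, adaptive or not, whose active sensors stay connected to the fusion center.

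## 1 Nonadaptive Sampling

A dense sensor network can locate the edges of a field precisely, but most of its sensors are far from any edge and add little. Willett, Martin and Nowak [1] exploited this through *backcasting*. A sparse subnetwork produces a rough map, and the fusion center then wakes all sensors near the apparent boundaries. For piecewise $C^2$ fields, this lowers the energy from the order $n$ of the one-way method in [2] to order $n^{3/4}$, at an MSE of $O(\log n/\sqrt n)$. The saving is attributed in [1] to two-way communication.

We show that neither adaptive sampling nor feedback is needed for this saving. Over a distance $h$, a $C^2$ curve departs from a straight line by only $O(h^2)$. Sensors packed along lines that are $h$ apart should therefore determine it to within $O(h^2)$, wherever it lies. With $h=n^{-1/4}$, such a mesh has $O(n^{3/4})$ sensors.

The difficulty is communication. The budget allows a constant number of bits per mesh link, and lets an average line deliver only a constant number of bits to the fusion center. Yet naming one boundary crossing takes about $\log n$ bits, and the jump there may be far below the noise level. Our method, *meshcasting*, meets this budget. Under the assumptions of Section 2, it removes the logarithm from the theorem of [1] and attains the optimal order of energy at every achievable order of accuracy.

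The closest result known to us is that of [1]. Later work on active learning counts samples [3, 4] or the travel of a mobile sensor [5]. Work on distributed regression, such as [6, 7], counts bits sent directly to a server. Neither charges for multihop delivery.

Two of our starting points come from elsewhere. Korostelev and Tsybakov [8] showed that a well-chosen passive design can resolve smooth edges better than a regular grid of the same size. Sampling along lines has been studied by Unnikrishnan and Vetterli [9] and, as Manhattan sampling, by Prelee and Neuhoff [10], who also used it to save energy in source localization [11].

## 2 Fields, Protocols and Energy

Let $m=\sqrt n\ge8$ be a power of two. Sensors occupy the points $(i/m,j/m)$ of $[0,1)^2$, and the fusion center is at the origin. An active sensor $v$ can take one reading $Y_v=f(v)+\sigma Z_v$, where $\sigma>0$ and the $Z_v$ are independent standard normals. The MSE of an estimate is $\mathbb E\|\hat f-f\|^2$, with the norm of $L^2([0,1)^2)$. Logarithms are to base two.

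Fix $K\ge4$ and $L\ge1$. Call a function on $\mathbb R$ or $\mathbb R^2$ *smooth* if it is $C^2$ and all its partial derivatives of orders $0,1,2$ are bounded by $L$. A *cut* is a function $\psi(x,y)=y-\gamma(x)$ or $x-\gamma(y)$ with $\gamma$ smooth, and its *curve* is $\{\psi=0\}$. The *regions* of a family of cuts are the sets
$$R_\tau=\{z:\tau_i\psi_i(z)>0\text{ for all }i\},\qquad \tau_i=\pm1 .$$
The class $\mathcal F=\mathcal F(K,L)$ consists of the fields with $|f|\le L$ that agree with a smooth function $f_\tau$ on each region of some family of $K$ cuts.

A field that is $C^2$ up to the boundary on either side of finitely many disjoint regular $C^2$ curves belongs to some $\mathcal F(K,L)$. To see this, use straight cuts to form rectangles in which the boundary is a single graph. The class also allows corners, tangencies, thin strips and arbitrarily small jumps. We assume that $K,L,\sigma$ are known. Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on these three numbers.

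A *protocol* first activates a connected set of sensors containing the fusion center, chosen independently of the data. Afterwards, a sleeping sensor can be activated only by an active neighbor. Active sensors may compute, toss coins and send bits to their four neighbors. Backcasting is a protocol in this sense. Taking the cost $e(n)$ of one bit over one hop as the unit, we define
$$\mathcal E=\text{number of bit-hops}+\text{number of activated sensors}.$$
This is the measure of [1] with activation added. As in [1], computation is free. Unlike [1], we do not treat a real coefficient as a constant number of bits.

A protocol is *nonadaptive* if its active set, its schedule of messages, and a prefix-free code for each message are all determined by a shared random seed drawn in advance. Silence and timing then carry no information, and the remaining sensors need not be deployed. It is *one-way* if, in addition, every hop goes left or down. Expectations are over the noise, the seed and the coins, for a fixed field.

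## 3 Estimation on a Mesh

For a family of cuts, define the *tube*
$$T(t)=\{z:\min_i|\psi_i(z)|\le t\}.$$
Each $f\in\mathcal F$ comes with a fixed choice of cuts, whose tube is written $T_f(t)$.

Let $1/m\le w\le a\le 1$ be powers of two, and let $\xi$ be a sensor. The *$(a,w)$-mesh* through $\xi$ consists of the horizontal and vertical lines through $\xi+a\mathbb Z^2$. Its *sites* are the points of $\xi+w\mathbb Z^2$ on these lines.

Our main geometric tool says that little of a region can hide between the lines. Many pieces of a region may miss the mesh, but all except boundedly many of them are thin.

**Lemma 1.** *Let $Q\subset[0,1)^2$ be a dyadic square of side $r\ge a$. Take a family of $O(1)$ cuts, possibly shifted by constants, that includes the four sides of $Q$. Let $R\subset Q$ be one of its regions, and let $X$ be the set of sites in $R\setminus T(4Lw)$.*

*There is a set $E$, the union of $O(1)$ squares of side $a$ and a set of area $O(ra^2)$, with the following property. Every point of $R'=R\setminus\big(E\cup T(C(w+a^2))\big)$ is within $7a$ of a point of $X$, and every function $u$ with Lipschitz constant $O(1)$ satisfies*
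$$\int_{R'}u^2\lesssim aw\sum_{z\in X}u(z)^2+a^2r^2. \tag{1}$$

We also need two standard facts. The first supplies short descriptions of fields.

**Lemma 2.** *Let $Q$ be a square of side $r\le1$, and let $0<\epsilon,\delta\le1$. There are a finite set $\mathcal N_0(Q,\delta)$ of smooth functions and a finite set $\mathcal N(Q,\epsilon,\delta)\subset\mathcal F$ with*
$$\log|\mathcal N_0|\lesssim\log\frac2\delta+\frac{r^2}\delta,\qquad \log|\mathcal N|\lesssim\log\frac2{\epsilon\delta}+\frac r{\sqrt\epsilon}+\frac{r^2}\delta .$$
*On $Q$, every smooth function is within $\delta$ of a member of $\mathcal N_0$. Every $f\in\mathcal F$ has an approximant $g\in\mathcal N$ whose cuts are within $\epsilon$ of those of $f$ on $Q$, and for which $|f-g|\le\delta$ on $Q\setminus T_f(\epsilon)$.*

The second concerns least squares. Our sensors use only the integers $W_v$ obtained by rounding $Y_v$ at random to a neighboring integer, without bias. The errors $W_v-f(v)$ are independent, centered and sub-Gaussian with parameter $O(1)$. For a set $X$ of sensors, write $\|u\|_X^2=\sum_{v\in X}u(v)^2$.

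**Lemma 3.** *Fix $X$ and a finite set $\mathcal G$ of functions, and let $\hat g$ minimize $\|W-g\|_X$ over $\mathcal G$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\|\hat g-f\|_X^2\le3\min_{g\in\mathcal G}\|g-f\|_X^2+C(\log|\mathcal G|+x).$$

## 4 Meshcasting

Let $D$ be the target error and let $h\approx\sqrt D$. The method has two stages, which are specified and analyzed in Appendices B and C.

**Survey:** A separate mesh is used for each contrast $\delta=1,\frac12,\frac14,\dots$. Its lines are $h/\sqrt\delta$ apart, since weak jumps need not be located precisely. At each site, a compact cluster of sensors measures the field to within $O(\delta)$. A line passes on only the changes in these values. Clusterheads replace the reports of many lines by one short description, and the fusion center finds a single field consistent with all the descriptions. A sparse grid of larger clusters supplies the remaining accuracy in smooth areas.

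**Sharpening:** This stage is needed only when $D<\log n/\sqrt n$, where the clusters can blur the boundaries too much. A few randomly placed thick lines, called scouts, detect boundaries. In each small cell, the clusterhead covers the detections by narrow tubes. It then collects the readings of a fixed fine mesh that fall in these tubes and fits them by least squares. The data affect which stored readings are forwarded, but not which sensors are active.

The performance of the method is as follows.

**Theorem 1.** *In the model of Section 2, let $\log n/\sqrt n\le D\le1$. There is a one-way nonadaptive protocol with $O(\sqrt{n/D})$ active sensors such that, for every $f\in\mathcal F(K,L)$,*
$$\mathbb E\|\hat f-f\|^2\le CD,\qquad \mathbb E\,\mathcal E\le C\sqrt{n/D}. \tag{2}$$

**Theorem 2.** *In the same model, let $1/\sqrt n\le D\le1$. There is a nonadaptive protocol with $O(\sqrt{n/D})$ active sensors that satisfies (2) for every $f\in\mathcal F(K,L)$. Its only messages directed away from the fusion center go from a clusterhead to sensors in its own cell, of side $O(D^{1/4})$, and depend only on that cell's readings.*

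Both theorems also hold for the error averaged over sensor locations. Assign to each sensor the mean of $\hat f$ over its pixel, the square of side $1/m$ having that sensor as lower left corner. Only $O(m)$ pixels meet a curve, so this error is at most $2\|\hat f-f\|^2+O(1/m)$.

Table 1 compares the guarantees.

| Method | MSE | Energy | Sensors deployed | Feedback |
|---|---|---|---|---|
| Backcasting [1] | $\log n/\sqrt n$ | $n^{3/4}$ | $n$ | network-wide |
| Theorem 1 | $\log n/\sqrt n$ | $n^{3/4}/\sqrt{\log n}$ | $n^{3/4}/\sqrt{\log n}$ | none |
| Theorem 2 | $1/\sqrt n$ | $n^{3/4}$ | $n^{3/4}$ | within cells |

Table 1: Orders of error and cost, with each theorem taken at its smallest $D$.

## 5 Limits on Energy Savings

Adaptive sampling cannot improve these orders.

**Theorem 3.** *There is a constant $c>0$ for which the following statements hold in the model of Section 2 whenever $D\le c$.*

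*(a) Every estimator has MSE at least $1/(12\sqrt n)$ for some $f\in\mathcal F$.*

*(b) A protocol with MSE at most $D$ throughout $\mathcal F$ activates at least $c\sqrt{n/D}$ sensors on average when $f=0$.*

*(c) A protocol with MSE at most $D$ on all smooth fields takes at least $cD^{-3/2}$ readings on average for some smooth field. If it is nonadaptive, it also uses at least $c\sqrt{n/D}$ bit-hops on average for some smooth field.*

Thus, for $C/\sqrt n\le D\le c$, the least worst-case expected energy that guarantees MSE $D$ on $\mathcal F$ is
$$\Theta\big(\sqrt{n/D}\big).$$

Part (a) is the familiar resolution limit of a grid [8]. The first bound in (c) is a version, for expected sample size, of a bound in [3]. Part (b) uses fields with corners and the connectivity of the active set. The bound on readings uses neither, so energy of order $n^{3/4}$ is necessary for MSE $O(n^{-1/2})$ even without boundaries.

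## 6 Conclusions

For the class $\mathcal F$ on a grid, with activations and bit-hops both charged, adaptive sampling saves at most a constant factor over a mesh drawn in advance. For $D$ at least of order $\log n/\sqrt n$, the same is true of feedback of any kind.

These are results about orders of growth. The constants are large, the fits use exhaustive search, and the protocols use the bounds $K$ and $L$, which the estimator of [1] does not require. We also leave open whether the local feedback in Theorem 2 can be removed for $1/\sqrt n\le D<\log n/\sqrt n$.

## A Proofs of the Lemmas

Cuts are $2L$-Lipschitz, and their gradients have length at least one. Because their curves are Lipschitz graphs, the following facts hold for any family of $O(1)$ cuts. We use them throughout.

- In a dyadic square of side $r$, the tube $T(t)$ has area $O(rt)$. If $t\ge1/m$, it contains $O(nrt)$ sensors there.
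- The tube $T(Cr)$ meets $O(1/r)$ dyadic squares of side $r$ in $[0,1)^2$.

**Proof of Lemma 1.** Change signs so that all cuts are positive on $R$. For a mesh square $q$, let $q^+$ be the concentric open disc of radius $5a$. Let $\ell_\psi$ be the linear Taylor polynomial of $\psi$ at the center, so that $|\psi-\ell_\psi|\le13La^2$ on $q^+$. Put
$$t=6Lw+13La^2,\qquad P_q=\{z\in\mathbb R^2:\ell_\psi(z)>t\text{ for all }\psi\}.$$
The set $P_q$ is convex and contains $(R\cap q)\setminus T(2t)$. Every site within $w$ of $P_q\cap q^+$ belongs to $X$. We need only consider squares that meet $P_q$. Call such a square *trapped* if $P_q\subset q^+$.

*Squares that are not trapped.* Here $P_q\cap q^+$ contains a segment of length $4a$, so one of its coordinate projections is longer than $2a$. A mesh line passes through the middle half of that projection. Section lengths of a convex set are concave, so the chord on this line is at least a quarter as long as the longest parallel chord. Its length is therefore at least $|P_q\cap q^+|/(40a)$.

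Let $X_q\subset X$ be the sites of this line within $w$ of the chord. Then $X_q$ is nonempty and
$$|(R\cap q)\setminus T(2t)|\le40aw|X_q|.$$
Each $z'\in q$ is within $7a$ of each $z\in X_q$, so $u(z')^2\le2u(z)^2+Ca^2$. Average over $z\in X_q$, integrate over $z'\in(R\cap q)\setminus T(2t)$, and sum over $q$. Each site is used $O(1)$ times. This proves both claims outside the trapped squares.

*Trapped squares.* Here $P_q$ is a polygon inside $Q$, with $O(1)$ sides and diameter at most $10a$. Let $\theta_q$ be the largest value of $|\det(\nabla\ell_\psi,\nabla\ell_\chi)|$ over pairs $\psi,\chi$ that define consecutive sides. The absolute sine of the angle between consecutive sides is at most $\theta_q$, so between any two sides it is $O(\theta_q)$. The polygon thus has width $O(a\theta_q)$, and
$$|P_q|\lesssim a^2\theta_q. \tag{3}$$

Group the trapped squares by a pair $(\psi,\chi)$ attaining $\theta_q$, and fix one group. Parametrize $\{\psi=t\}$ as $\Gamma(s)$ by its free coordinate, and put $\phi(s)=\chi(\Gamma(s))-t$. Then $\phi'=\pm\det(\nabla\psi,\nabla\chi)\circ\Gamma$.

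Let $s_q$ be the free coordinate of the vertex attaining $\theta_q$. That vertex is within $O(a^2)$ of $\Gamma(s_q)$. Hence, for a constant $A\ge1$,
$$|\phi''|\le A,\qquad|\phi(s_q)|\le Aa^2,\qquad|\phi'(s_q)|\ge\theta_q-Aa.$$
All the $s_q$ lie in an interval of length $r$. Any interval of length $a$ contains $s_q$ for only $O(1)$ squares, since $q$ is within $O(a)$ of $\Gamma(s_q)$. So the squares with $\theta_q<10Aa$ have $\sum\theta_q\lesssim r$.

Suppose that $\theta_q\ge10Aa$ and $a\le|s-s_q|\le\theta_q/A$. Taylor's theorem gives
$$|\phi(s)|\ge|s-s_q|(\theta_q/2-Aa)-Aa^2\ge3Aa^2,$$
so no $s_{q'}$ lies at such a distance from $s_q$.

It follows that, for these squares, the intervals with centers $s_q$ and radii $\theta_q/(2A)$ have bounded overlap. Indeed, among those containing a given point, every center is within $a$ of the center of the longest. Therefore $\sum\min(\theta_q,r)\lesssim r$. Only $O(1)$ of these squares have $\theta_q>r$, and we put them in $E$ entirely. For every other trapped square we put $P_q$ in $E$. By (3), these polygons have total area $O(ra^2)$. ∎

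**Proof of Lemma 2.** The unit ball of $C^2([0,1]^d)$ has a uniform $t$-net of log-cardinality $O(t^{-d/2})$ [12]. On a cube of side $r$, subtract from a smooth function its linear Taylor polynomial, which can be specified to accuracy $t$ with $O(\log(2/t))$ bits. Rescaled to the unit cube, the remainder has $C^2$ norm $O(r^2)$.

This gives a $t$-net of log-cardinality $O(\log(2/t)+r^dt^{-d/2})$. Its centers can be taken smooth at the price of doubling $t$. Apply this with $d=1$ to each cut and with $d=2$ to each $f_\tau$. Outside $T_f(\epsilon)$, the approximating cuts have the correct signs. ∎

**Proof of Lemma 3.** Write $\zeta=W-f$. Chernoff's bound shows that
$$|\langle\zeta,g-f\rangle_X|\le\tfrac14\|g-f\|_X^2+y$$
fails with probability at most $2e^{-cy}$ for each $g$. Take $y=C(\log|\mathcal G|+x)$ and a union bound. Expanding $\|W-\hat g\|_X^2\le\|W-g\|_X^2$ now gives $\frac12\|\hat g-f\|_X^2\le\frac32\|g-f\|_X^2+4y$. ∎

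## B Survey

Let $h$ be the power of two with $D\le h^2<4D$, so that $mh^2\ge1$. We may assume that $h$ is below a sufficiently small constant, since otherwise $\hat f=0$ satisfies (2). Put
$$\lambda=\log(1/h),\qquad\kappa=\max\{1,\lambda/(mh^2)\}\le\lambda.$$

**Proposition 4.** *The survey is one-way and nonadaptive. It activates $O(m/h)$ sensors and has expected energy $O(m/h)$. Its output $\tilde f$ is bounded by a constant and satisfies $\mathbb E\|\tilde f-f\|^2\lesssim\kappa h^2$. If $\Pi$ denotes averaging over dyadic squares of side $\eta\ge\kappa^9h^2$, then*
$$\mathbb E\|\Pi(\tilde f-f)\|^2\lesssim h^2. \tag{4}$$

When $D\ge\log n/\sqrt n$ we have $\kappa=1$, so Theorem 1 follows. The rest of this appendix proves the proposition.

**Scales.** The quantities defined here are rounded up to powers of two. Divide the square into *districts* of side $\rho=h^{2/5}$, and into *cells* of side $H=h^{1/2}$. Each has a clusterhead at its lower left corner. The levels are $\delta=1,\frac12,\dots,\delta_0$, where $\delta_0=h^{3/4}$. Level $\delta$ uses the mesh with
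$$a=a_\delta=h\delta^{-1/2},\qquad w=w_\delta=\kappa h^2\delta^{-8/5}.$$
For small $h$, at every level,
$$\frac\lambda{m\delta}\le w\le a\le\rho,\qquad a^2\lesssim w\le\frac\delta{4L}. \tag{5}$$

All meshes pass through one uniformly random sensor $\xi$. A given sensor is then a site with probability at most $2/(naw)$, and so
$$\mathbb E\,\#\{\text{sites in }T_f(6Lw)\}\lesssim1/a. \tag{6}$$

**Probes.** A *probe* at $z$ is a $k\times k$ array of sensors with lower left corner $z$, where $k$ is a power of two. It sums its $W_v$ along a quadtree toward $z$. An integer $N$ is sent in $O(\log(2+|N|))$ bits, using an Elias code [13]. The expected energy is
$$O\Big(\sum_jk^24^{-j}\,2^j(1+j)\Big)=O(k^2).$$

At each site of level $\delta$, place a probe with $k$ of order $\sqrt\lambda/\delta$. By (5), its side is at most $w$. Discard sites whose probes do not fit in the unit square. The probes of this level have total size and expected energy
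$$O\Big(\frac\lambda{\delta^2aw}\Big)=O\Big(\frac{\lambda\delta^{1/10}}{\kappa h^3}\Big)=O\Big(\delta^{1/10}\frac mh\Big),$$
which sums over levels to $O(m/h)$.

Let $G_1$ be the event that, in every probe, the averages of $W$ and $f$ differ by at most the probe's level $\delta$. There are $O(h^{-3})$ probes, so a large enough constant in $k$ gives $\mathbb P(G_1^c)\lesssim h^4$.

Let $V_z$ be the probe average, clipped to $[-L,L]$ and rounded to the nearest multiple of $\delta$. Call $z$ *clean* if $z\notin T_f(4Lw)$. The probe of a clean site meets no curve. Hence, on $G_1$, clean sites satisfy $|V_z-f(z)|\le2\delta$.

**Along the lines.** Within each district, a message travels down each vertical mesh line and leftward along each horizontal one. It then follows the edge of the district to the clusterhead. The first site records its value. A later site appends its index and value only if that value differs from the last recorded one by more than $5\delta$.

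The clusterhead thus obtains a value $V'_z$ for every site, using the vertical line at crossings. On $G_1$, clean sites satisfy $|V'_z-f(z)|\le7\delta$.

Consider two consecutive records on $G_1$. If all sites from the first to the second are clean, the segment between them meets no curve and $f$ changes along it by more than $\delta$. Its length then exceeds $\delta/L$. Otherwise, charge the second record to an unclean site in that segment. Each site is charged at most twice per line.

The first record takes $O(\log(2/\delta))$ bits, and later ones take $O(\lambda)$. There are $2/(a\rho)$ messages, each traveling at most $2m\rho$ hops. By (6), their expected cost on $G_1$ is at most a constant times
$$m\rho\left[\frac1{a\rho}\Big(\log\frac2\delta+\frac{\lambda\rho}\delta\Big)+\frac\lambda a\right]\lesssim\frac mh\Big(\sqrt\delta\log\frac2\delta+\frac{\lambda\rho}{\sqrt\delta}\Big).$$
This sums to $O(m/h)$, because $\lambda\rho/\sqrt{\delta_0}\lesssim\lambda h^{1/40}$.

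**To the fusion center.** For each level, the clusterhead of a district $Q$ may describe its site values in either of two ways:

1. by a member of $\mathcal N_0(Q,\delta)$;
2. by a member $g$ of $\mathcal N(Q,w,\delta)$, followed by the values $V'_z$ at the sites in $Q\cap T_g(5Lw)$, which override those of $g$.

It sends a shortest description that reproduces every $V'_z$ to within $8\delta$, or a failure flag if there is none.

On $G_1$, the second form is available with $g$ the approximant of $f$. Indeed, sites outside $T_g(5Lw)$ are clean, and sites inside it belong to $T_f(6Lw)$. The first form is available unless $Q$ meets $T_f(4Lw)$, which happens for $O(1/\rho)$ districts. By Lemma 2 and (6), the expected total length on $G_1$ is at most a constant times
$$\sum_\delta\Big(\frac\lambda{\rho^2}+\frac1\delta+\frac1{\sqrt{w_\delta}}+\frac{\log(2/\delta)}{a_\delta}\Big)\lesssim\lambda^2h^{-4/5}+h^{-3/4}+h^{-1}\lesssim h^{-1}.$$
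Each bit travels at most $2m$ hops. Records and descriptions never cost more than $O(mh^{-4})$ in total, so $G_1^c$ adds only $O(m)$ to their expected cost.

**The consistent field.** Let $\hat V_z$ be the decoded values. The fusion center chooses $g\in\mathcal F$ such that, at every level,
$$|g(z)-\hat V_z|\le15\delta\quad\text{for all sites }z\notin T_g(4Lw).$$
If there is no such field, or a failure flag arrives, it takes $g=0$. On $G_1$, the true field qualifies.

Work on $G_1$, and let $T$ be the tube of the cuts of $f$, the cuts of $g$, and the sides of the unit square. Then $|f-g|\le30\delta$ at all sites outside $T(4Lw)$. We claim that
$$|f-g|\le C_1\delta\ \text{ outside }S_\delta=T(Cw_\delta)\cup E_\delta,\qquad\sum_\delta\delta|E_\delta|^{1/2}\lesssim h, \tag{7}$$
for suitable sets $E_\delta$.

If $\delta\ge h^{2/3}$, then $a\lesssim\delta$. On each region, $f-g$ agrees with a function that is $O(1)$-Lipschitz on the plane. Lemma 1 with $r=1$ gives the first part of (7), with $|E_\delta|\lesssim a^2\lesssim h^2/\delta$.

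If $\delta<h^{2/3}$, take $E_\delta=T(Ca)$, of area $O(h/\sqrt\delta)$. A point outside it lies in a mesh square contained in one region, with corners outside $T(4Lw)$. Bilinear interpolation gives $|f-g|\le30\delta+O(a^2)\lesssim\delta$ there.

The sum in (7) is at most a constant times
$$h\sum_\delta\delta^{1/2}+h^{1/2}\sum_{\delta<h^{2/3}}\delta^{3/4}\lesssim h,$$
which proves the claim.

**The smooth part.** At the clusterhead $z$ of each cell, place a probe with $k=1/h$. Its side is $1/(mh)\le h$. Together these probes have size and expected energy $O(h^{-3})=O(m/h)$. Clip each average to $[-L,L]$ and round it to $hN_z$, with $N_z$ an integer. If the probe meets no curve, then $\mathbb E(hN_z-f(z))^2\lesssim h^2$.

Each clusterhead sends $N_z$ to the next two on its left, at a total cost of $O(\lambda mH/h)$. Each then sends the second difference
$$N_z-2N_{z+(H,0)}+N_{z+(2H,0)}$$
to the fusion center in Elias code, reading missing terms as zero.

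Since $H^2\lesssim h$, this integer has expected absolute value $O(1)$, except at the $O(1/H)$ points within $O(H)$ of a curve or of the right side. Those points need $O(\lambda)$ bits each. The expected cost is thus $O(m/h)$.

The fusion center recovers all the $N_z$ and interpolates the values $hN_z$ bilinearly, using zero on cells with a missing corner. Call the result $g_0$. Outside a deterministic set of area $O(H)$, we have $\mathbb E(g_0-f)^2\lesssim h^2$ pointwise.

**The estimate.** Let $\tilde f(z)$ be the number nearest to $g_0(z)$ in the interval $[g(z)-C_1\delta_0,\ g(z)+C_1\delta_0]$.

On $G_1$, if $z$ lies in no $S_\delta$, this interval contains $f(z)$. The error is then at most $\min(|g_0-f|,2C_1\delta_0)$. Otherwise, let $\delta$ be the largest level with $z\in S_\delta$. The error is $O(\delta)$, by (7) at level $2\delta$, or by boundedness if $\delta=1$. Therefore
$$|\tilde f-f|\lesssim\Delta+\sum_\delta\delta\,1_{T(Cw_\delta)},\qquad\Delta=\min(|g_0-f|,\delta_0)+\sum_\delta\delta\,1_{E_\delta}.$$
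By (7) and $\delta_0^2H\lesssim h^2$, we have $\mathbb E[1_{G_1}\|\Delta\|^2]\lesssim h^2$. The sum over tubes has norm at most
$$C\sum_\delta\delta\sqrt{w_\delta}\lesssim\sqrt\kappa\,h\sum_\delta\delta^{1/5}\lesssim\sqrt\kappa\,h.$$
The event $G_1^c$ contributes $O(h^4)$, so the first error bound follows.

For (4), note that $\Pi1_{T(t)}$ has integral $O(t)$ and is bounded by $C\min(1,t/\eta)\le C(t/\eta)^{1/8}$. Hence
$$\delta\,\|\Pi1_{T(Cw_\delta)}\|\lesssim\delta\,w_\delta^{9/16}\eta^{-1/16}\lesssim h\,\delta^{1/10}(\kappa^9h^2/\eta)^{1/16}\le h\,\delta^{1/10}.$$
Since $\Pi$ preserves order and contracts $L^2$, summing over levels gives (4).

Finally, the active sensors are those on the meshes, in the probes, and on the edges of cells. They form a connected set of size $O(m/h)$ determined by $\xi$, and every hop above goes left or down. ∎

## C Sharpening

By Proposition 4, it remains to prove Theorem 2 when $\kappa>1$, that is, when
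$$h^{-2}\le m<\lambda h^{-2}.$$
In this range $\log n=O(\lambda)$. Let $b$ be $\lambda^9$ rounded up to a power of two, and put
$$\eta=b/m,\qquad\eta'=b^8h^2.$$
Then $\eta\ge\kappa^9h^2$ and $\eta'\ge b^7\eta$. Call the dyadic squares of side $\eta$ *blocks*. By (4), the survey already estimates the block averages of $f$ well enough, so only the variation inside blocks is missing.

**Testing a block.** To test a block $B$, gather its $b^2$ readings at its lower left corner, at an expected cost of $O(b^3)$. Compute the least squares fit $\hat g_B$ over $\mathcal N(B,1/m,1/m)$.

This net has log-cardinality $O(\lambda)$, and the approximant of $f$ has squared error $O(b)$ summed over the sensors of $B$. By Lemma 3 and the Gaussian tail bound, there is a constant $C_2$ for which the event
$$G_2=\{\|\hat g_B-f\|_B^2\le C_2b\text{ for all }B,\text{ and }|W_v|\le\lambda\text{ for all }v\}$$
has probability $1-O(n^{-6})$. Here we regard readings as defined at all sensors, active or not.

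A tested block raises an *alarm* if $\hat g_B$ is farther than $2\sqrt{C_2b}$ from the constants in the norm $\|\cdot\|_B$. Call a block *loud* if $f$ is farther than $3\sqrt{C_2b}$ from the constants.

If $B$ meets no curve, then $f$ is within $2L\eta b\le\sqrt{C_2b}$ of a constant. So every loud block meets a curve. On $G_2$, every tested loud block raises an alarm, and every alarmed block meets a curve.

**Scouts.** Let $k=\lceil1/(hb^2)\rceil$. As part of the seed, and independently of $\xi$, draw $k$ columns and $k$ rows of blocks uniformly with replacement. Test all their blocks. The number of sensors and the expected cost are $O(kmb^2)=O(m/h)$.

Within each cell, pass the list of alarms along each scout to the clusterhead. This takes $O(1)$ bits per hop, plus $O(\lambda)$ per alarm. The expected number of scouted blocks meeting a curve is $O(k)$. Hence the expected cost on $G_2$ is $O(km+k\lambda mH)=O(m/h)$.

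**Covering the alarms.** The *candidates* in a cell $Q$ are the empty set and the sets $Q\cap T_{g'}(2\eta')$ with $g'\in\mathcal N(Q,\eta',1)$. By Lemma 2, the logarithm of their number is
$$O\big(H/(hb^4)\big). \tag{8}$$
The clusterhead chooses a candidate $U_Q$ containing all alarmed blocks of the cell. If there are no alarms, or no candidate covers them, it takes $U_Q=\emptyset$.

On $G_2$, a cover exists. Alarmed blocks lie in $T_f(4L\eta)\subset T_f(\eta')$, and the approximant of $f$ covers this set within $Q$. Also, only $O(1/H)$ of the sets $U_Q$ are nonempty.

We next show that $U_Q$ contains most loud blocks, including those never tested. The argument is the union bound used for random $\epsilon$-nets [14].

Fix a candidate that fails to contain more than $\nu=Hm/b^2$ loud blocks of $Q$. One curve meets at least $\nu/K$ of these blocks. It is a Lipschitz graph, so they occupy at least $c\nu$ distinct columns, or that many distinct rows. The probability that none is scouted is at most
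$$\exp(-ck\nu b/m)\le\exp\big(-cH/(hb^3)\big).$$
This exponent exceeds (8) by a factor of order $b$. A union bound over candidates and cells gives an event $G_3$, of probability $1-O(h^2)$, on which every such candidate fails to contain some scouted loud block.

On $G_2\cap G_3$, no such candidate is chosen. The loud blocks not contained in $U=\bigcup_QU_Q$ therefore have total area
$$O(\nu\eta^2/H)=O(1/m). \tag{9}$$

**Fitting inside the tubes.** All sites of the $(h,1/m)$-mesh through $\xi$ are active from the start. There are $O(m/h)$ of them. Let $X_Q$ be the set of those in $U_Q$. Each cell performs three steps, whose costs we bound on $G_2$.

1. The clusterhead announces $U_Q$ along the $2H/h$ mesh lines in its cell, each route taking at most $2mH$ hops. The empty set takes one bit. By (8), the total cost is
$$O\Big(\frac mh+\frac1H\cdot\frac Hh\cdot mH\cdot\frac H{hb^4}\Big)=O(m/h).$$

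2. Each line returns the readings of its sites in $U_Q$, followed by an end marker. The set $U$ contains $O(n\eta')$ sensors, and both $U$ and $G_2$ are independent of $\xi$. So the expected number of readings returned is $O(m\eta'/h)=O(b^8\lambda/h)$. Each costs $O(\lambda mH)$, and $b^8\lambda^2H=O(1)$. With the markers, the total is $O(m/h)$.

3. If $U_Q$ is nonempty, the clusterhead computes the least squares fit $\hat g_Q$ on $X_Q$ over $\mathcal N(Q,h^2,h)$. It sends $U_Q$ and $\hat g_Q$ to the fusion center in $O(H/h)$ bits. Every other clusterhead sends one bit. The total cost is $O(m/h)$.

The alarm lists and these three steps never cost more than $O(n^2(1+\max_v|W_v|))$. By Cauchy–Schwarz, $G_2^c$ adds $O(1)$ to their expected cost.

The active set and the schedule depend only on the seed. Only step 1 sends bits up or to the right. The sensor at the origin performs this step for its own cell like any other clusterhead, but nothing assembled by the fusion center is transmitted.

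The final estimate is
$$\hat f=\hat g_Q\ \text{ on each }U_Q,\qquad\hat f=\Pi\tilde f\ \text{ outside }U.$$

**Error inside $U$.** Condition on $\xi$, and apply Lemma 3 with $x=H/h$ to the sites of every candidate in every cell. By (8), all these bounds hold together on an event $G_4$ of probability $1-O(h^2)$. In particular, they hold for the data-dependent choices $U_Q$.

Comparing with the approximants of $f$, on $G_2\cap G_4$ we obtain
$$\sum_{Q:\,U_Q\ne\emptyset}\|\hat g_Q-f\|_{X_Q}^2\lesssim h^2\cdot\frac mh+\#\{\text{sites in }T_f(h^2)\}+\frac1h. \tag{10}$$
The right side has expectation $O(mh)$, since $h^2\ge1/m$.

Now apply Lemma 1 in $Q$, with $r=H$, $a=h$ and $w=1/m$. Use the cuts of $f$ and $\hat g_Q$, the $2K$ shifted cuts bounding $U_Q$, and the sides of $Q$. Up to a null set, $U_Q$ is a union of regions of this family.

Each exceptional square meets $U_Q$ in area $O(h\eta')=O(Hh^2)$. The other sets excluded by the lemma also have area $O(Hh^2)$. Thus (1) gives
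$$\int_{U_Q}(\hat g_Q-f)^2\lesssim\frac hm\|\hat g_Q-f\|_{X_Q}^2+Hh^2.$$
Sum over the $O(1/H)$ relevant cells and use (10). The expected error in $U$, on $G_2\cap G_4$, is $O(h^2)$.

**Error outside $U$.** We have
$$\int_{U^c}(\hat f-f)^2\le2\|\Pi(\tilde f-f)\|^2+2\sum_{B\not\subset U}\int_B(f-\Pi f)^2.$$
The first term has expectation $O(h^2)$ by (4). On $G_2\cap G_3$, the sum has three parts.

- Blocks meeting no curve contribute $O(\eta^2)=O(h^2)$.
- Loud blocks contribute $O(1/m)$, by (9).
- There are $O(m/b)$ other blocks. In each, the sensor values of $f$ are within squared distance $O(b)$ of a constant. Only $O(b)$ pixels meet a curve, and $f$ varies by $O(1/m)$ on each of the rest. Each block therefore contributes $O(b/n)$, for a total of $O(1/m)$.

The estimate is bounded, and the excluded events have probability $O(h^2)$. Since $1/m\le h^2<4D$, Theorem 2 follows. ∎

## D Lower Bounds

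**(a)** The indicators of $\{y>\frac12+\frac1{3m}\}$ and $\{y>\frac12+\frac2{3m}\}$ agree at every sensor. Their squared distance is $1/(3m)$. One of the two MSEs is therefore at least $1/(12m)$.

**(b)** Let $r$ be the least power of two with $r^2\ge32D$. By (a), $r\ge4/m$. Tile the unit square by squares of side $r$. Let $S_j$ be the open square of side $r/2$ centered in tile $j$. Its indicator belongs to $\mathcal F$.

Run the protocol on $0$ and on $1_{S_j}$ with the same noise and coins. Unless the first run activates a sensor in $S_j$, the outputs coincide, and their squared errors sum to at least $r^2/8\ge4D$. The expected sum is at most $2D$. So the run on $0$ activates a sensor in $S_j$ with probability at least $1/2$.

When it does, connectivity to the origin forces at least $mr/4$ active sensors in tile $j$. Summing over the $r^{-2}$ tiles gives an expected count of at least $m/(8r)\ge c\sqrt{n/D}$.

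**(c)** We use Assouad's hypercube construction [15]. Fix a nonzero $C^2$ function $\phi$ supported inside the unit square, with derivatives of orders $0,1,2$ bounded by one. Let $r$ be the least power of two with $r^4\|\phi\|^2\ge64D$. Tile the right half of the unit square by $M=1/(2r^2)$ squares of side $r$, with lower left corners $z_j$. For $\theta$ uniform on $\{0,1\}^M$, the field
$$f_\theta(z)=\sum_j\theta_j\,r^2\phi\big((z-z_j)/r\big)$$
is smooth.

Estimate each $\theta_j$ by the alternative nearer to $\hat f$ on its tile. A wrong bit costs squared error at least $r^6\|\phi\|^2/4$. The expected fraction of wrong bits is therefore at most $1/8$.

Consider the laws of the protocol's history under $\theta$ and under $\theta$ with bit $j$ flipped. Averaged over $\theta$ and $j$, their total variation distance must be at least $3/4$. By the chain rule, their Kullback–Leibler divergence is at most $r^4\mathbb E_\theta N_j/(2\sigma^2)$ nats, where $N_j$ counts the readings in tile $j$. Pinsker's and Jensen's inequalities give
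$$\mathbb E\sum_jN_j\ge2\sigma^2Mr^{-4}\ge cD^{-3/2}.$$

Finally, suppose that the protocol is nonadaptive. Fix one of the $m/2$ gaps between adjacent sensor columns in $0\le x\le1/2$. The seed, together with the readings and coins to the left of the gap, is independent of $\theta$. Given these, the estimate is determined by the messages crossing the gap.

By Fano's inequality, applied to each bit, these messages carry at least $M(1-h_2(1/8))$ bits of conditional information about $\theta$, where $h_2$ is the binary entropy function. Their concatenation is prefix-free given the seed, so its expected length is at least this large. Summing over the gaps gives at least $c\sqrt{n/D}$ bit-hops. ∎
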